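# One Monitoring Axiom for Signal Temporal Dynamic Logic: A Corrected Calculus with Short Proofs of Soundness and Relative Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

Ahmad and Jeannin introduced signal temporal dynamic logic (STdL) to verify time-bounded properties of hybrid programs, for a fragment of signal temporal logic without directly nested temporal operators. Their main theorem states that their proof calculus is sound. We show that this is false for the rules printed in their extended report, which derive a formula and its negation. We therefore prove the theorem for a replacement calculus, keeping the formulas of STdL and their meaning. The replacement allows arbitrary state formulas in tests, and has one temporal axiom schema in place of 24 rule schemata. Its soundness follows from a single induction on programs. It is also complete relative to the first-order logic of differential equations for all programs, including those with repetition, which the original completeness statement excluded.

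## 1 Introduction

A hybrid system combines discrete control with continuous motion, and its requirements often include deadlines. Differential dynamic logic (dL) [12] reasons about the final states of all executions of a hybrid program. Signal temporal logic [10] describes what happens during given time intervals of one execution. The logic STdL of Ahmad and Jeannin [1] combines the two. For example, $[\alpha]\Diamond_{[1,5]}\psi$ says that every execution of $\alpha$ lasting at least five time units satisfies $\psi$ at some time between 1 and 5.

The calculus of [1] splits a temporal property along the structure of the program, shifting the time interval at each sequential composition. It needs separate rules for each combination of program construct, program modality and temporal operator. Its soundness is argued rule by rule, and relative completeness is claimed for programs without repetition.

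**The soundness theorem of [1] is false as printed, so it has no proof, simpler or otherwise.** What can be proved is that the same logic has a sound and relatively complete calculus. In this paper, we prove this without splitting the property at all. The program records a few facts about its own execution, and the property is evaluated once, at the end.

Our contributions are the following:

- We show that the printed calculus is inconsistent, and that two of its repetition rules are also unsound (Proposition 4.1).
- We give a replacement calculus with one temporal axiom schema and prove it sound (Theorem 4.2). It covers every STdL formula, including normalized formulas and variable interval bounds, and it accounts for error traces and infinite traces. Its derivations use tests on arbitrary state formulas.
- We prove the replacement complete relative to the first-order logic of differential equations, for all programs (Theorem 4.4). The corresponding statement for the original rules was left as a conjecture in [1].

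We use no lemma of [1]. We rely on uniqueness of solutions of polynomial differential equations and on two published facts about non-temporal dL, stated in Section 4.3.

Section 2 presents a running example. Section 3 recalls the logic and proves the monitoring lemma. Section 4 gives the counterexamples, the new calculus and its two theorems. Sections 5 and 6 discuss future and related work, and Section 7 concludes.

## 2 Motivation and Running Example

Consider a vehicle with position $y$ that can move only when its traction control is engaged, which is indicated by $x=1$:

$$\mathsf{ctrl}\;\equiv\;(x:=1)\;\cup\;\{y'=1\ \&\ x=1\}.$$

The formula $[\mathsf{ctrl}^*]\Box_{[0,1]}(x=1)$ says that traction control is engaged throughout the first time unit. It is false in a state with $x=0$. The vehicle can engage and then drive for one time unit, and this execution violates $x=1$ in its first state.

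The violation is invisible if iterations are inspected one at a time. STdL exempts an execution from a temporal requirement if it ends before the interval does. The first iteration contains the bad state but takes no time, so it is exempt. The second is long enough but contains no bad state. We should instead remember that a bad state has occurred, and ask about the length only when the whole execution is over.

## 3 Signal Temporal Dynamic Logic

Sections 3.1–3.3 restate the definitions of [1]. Section 3.4 contains the new construction.

### 3.1 Hybrid Programs

Terms $\theta$ are polynomials with rational coefficients. Hybrid programs are given by

$$\alpha,\beta::=x:=\theta\mid ?\chi\mid x'=\theta\ \&\ \chi\mid\alpha\cup\beta\mid\alpha;\beta\mid\alpha^*.$$

The first three forms are *atomic*, and a differential equation may be a system. In [1], $\chi$ is a first-order formula of real arithmetic. We keep this restriction for evolution domains but allow any state formula in a test. This only enlarges the language.

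A *state* assigns a real number to each variable. A *trace* $\sigma$ is a nonempty finite sequence of pieces. Each piece is a state-valued function on a closed time interval. The first piece begins at time 0, and each later piece begins when its predecessor ends. There are three kinds of trace:

- A *terminating* trace ends in a state, written $\mathsf{last}\,\sigma$.
- An *error* trace ends in an additional instantaneous piece whose value is the failure symbol $\Lambda$.
- An *infinite* trace has a last piece that is defined on an unbounded interval.

The *length* $|\sigma|$ is the final time, or $\infty$ for an infinite trace. A *position* is a piece together with a time in its domain. Formulas are evaluated only in states, so we do not count the $\Lambda$ piece as a position. The rules of [1] follow the same convention. We write $\hat v$ for an instantaneous piece with value $v$.

**Definition 3.1 (Traces of hybrid programs).** The traces of a program from a state $v$ are as follows.

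- $x:=\theta$ has the trace $(\hat v,\hat w)$, where $w$ is $v$ with $x$ set to the value of $\theta$ in $v$.
- $?\chi$ has the trace $(\hat v)$ if $v\vDash\chi$, and $(\hat v,\hat\Lambda)$ otherwise.
- $x'=\theta\ \&\ \chi$ has as one-piece traces all solutions from $v$, on an interval $[0,r]$ or $[0,\infty)$, that satisfy $\chi$ throughout. Variables other than $x$ stay constant. If $v\nvDash\chi$, the only trace is $(\hat v,\hat\Lambda)$.
- $\alpha\cup\beta$ has the traces of $\alpha$ and those of $\beta$.
- $\alpha;\beta$ has the non-terminating traces of $\alpha$, and the traces $\sigma\circ\rho$ where $\sigma$ is a terminating trace of $\alpha$ and $\rho$ is a trace of $\beta$ from $\mathsf{last}\,\sigma$. Here $\sigma\circ\rho$ is $\sigma$ followed by $\rho$ delayed by $|\sigma|$.
- $\alpha^*$ has the traces of all $\alpha^n$, where $\alpha^0$ is $?\mathit{true}$ and, for $n\ge1$, $\alpha^n$ is the sequential composition of $n$ copies of $\alpha$.

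We say that $\alpha$ *reaches* $w$ from $v$ if some terminating trace of $\alpha$ from $v$ ends in $w$. This is the usual transition relation of dL. In particular, choice, sequence and repetition act on it as union, composition and reflexive transitive closure.

### 3.2 State and Trace Formulas

State formulas $\phi,\psi$, trace formulas $\pi$ and normalized trace formulas $\xi$ are given by

$$
\begin{aligned}
\phi,\psi&::=\theta_1\ge\theta_2\mid\neg\phi\mid\phi\wedge\psi\mid\forall x\,\phi\mid[\alpha]\pi\mid[\alpha]\xi\mid\langle\alpha\rangle\xi,\\
\pi&::=\phi\mid\neg\pi\mid\Box_{[a,b]}\psi,\\
\xi&::=\phi\sqcap\Box_{[a,b]}\psi\mid\phi\sqcup\Diamond_{[a,b]}\psi.
\end{aligned}
$$

The bounds $a,b$ are built from terms using $\max$, $\min$, $+$ and $-$. An equation such as $l=a$ abbreviates a first-order case distinction.

The dual operators are abbreviations:

$$\Diamond_{[a,b]}\psi\equiv\neg\Box_{[a,b]}\neg\psi,\qquad\langle\alpha\rangle\pi\equiv\neg[\alpha]\neg\pi.$$

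After cancelling double negations, every trace formula is a state formula, a $\Box$-formula or a $\Diamond$-formula. We call a formula *plain* if it has no temporal operator and all its tests are first-order. The plain formulas are those of dL.

### 3.3 Satisfaction of State and Trace Formulas

Comparisons, connectives and quantifiers have their usual meaning. For a state formula $\phi$, we have $v\vDash[\alpha]\phi$ if $\phi$ holds in every state that $\alpha$ reaches from $v$. A formula is *valid* if it holds in every state.

The remaining modalities depend on only four facts about a trace $\sigma$ from $v$. Let $\bar a,\bar b$ be the values of $a,b$ in $v$, and let $\eta$ be a state formula, which we call the *watched formula*. The four facts are:

- $T$: the trace $\sigma$ terminates.
- $E$: the trace $\sigma$ terminates and $\mathsf{last}\,\sigma\vDash\phi$.
- $L$: $|\sigma|\ge\bar b$.
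- $H$: $\eta$ holds at some position of $\sigma$ whose time lies in $[\bar a,\bar b]$.

**Definition 3.2 (Satisfaction of temporal modalities).** Each formula $\Phi$ in the following table holds in $v$ if and only if every trace of $\alpha$ from $v$ satisfies the condition $C$.

| $\Phi$ | $\eta$ | $C$ |
|---|---|---|
| $[\alpha]\Box_{[a,b]}\psi$ | $\neg\psi$ | $L\to\neg H$ |
| $[\alpha]\Diamond_{[a,b]}\psi$ | $\psi$ | $L\to H$ |
| $[\alpha](\phi\sqcap\Box_{[a,b]}\psi)$ | $\neg\psi$ | $(T\to E)\wedge(L\to\neg H)$ |
| $[\alpha](\phi\sqcup\Diamond_{[a,b]}\psi)$ | $\psi$ | $(T\to E)\wedge(L\to(E\vee H))$ |
| $\neg\langle\alpha\rangle(\phi\sqcap\Box_{[a,b]}\psi)$ | $\neg\psi$ | $\neg((T\to E)\wedge L\wedge\neg H)$ |
| $\neg\langle\alpha\rangle(\phi\sqcup\Diamond_{[a,b]}\psi)$ | $\psi$ | $\neg((T\to E)\wedge L\wedge(E\vee H))$ |

The table spells out the clauses of [1, Sections 3.4 and 4.1]. The wording there for normalized formulas can be parsed in more than one way. This does not affect our two theorems, whose proofs work for any Boolean combination $C$ of $T,E,L,H$.

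As usual, a variable that does not occur in a formula has no effect on its truth. A variable that does not occur in a program stays constant along its traces and has no effect on the other variables.

### 3.4 Monitoring Hybrid Programs

Fix a program $\alpha$ and a watched formula $\eta$. Choose six variables that occur in neither:

- $l$ and $u$ store the interval bounds.
- $q$ is a clock.
- $e$ stores the starting time of a continuous evolution.
- $h$ records whether $\eta$ has held within the interval.
- $s$ is a status: 0 for normal, 1 after an error, and 2 after an infinite evolution.

Put

$$P\equiv(l\le q\le u)\wedge\eta,\qquad \mathit{note}(F)\equiv(?F;\,h:=1)\cup{?\neg F}.$$

Thus $\mathit{note}(F)$ sets $h$ to 1 if $F$ holds, and does nothing otherwise. For an equation $x'=\theta\ \&\ \chi$, define its clocked and reversed versions by

$$D\equiv\{x'=\theta,\ q'=1\ \&\ \chi\},\qquad D^-\equiv\{x'=-\theta,\ q'=-1\ \&\ \mathit{true}\}.$$

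**Definition 3.3 (Monitoring of hybrid programs).** For an atomic program $\gamma$, let

$$\mathit{mon}(\gamma)\equiv{?(s\ne0)}\ \cup\ \big(?(s=0);\ \mathit{note}(P);\ \mathit{step}(\gamma)\big),$$

where

$$
\begin{aligned}
\mathit{step}(x:=\theta)\equiv{}& x:=\theta;\ \mathit{note}(P),\\
\mathit{step}(?\chi)\equiv{}& {?\chi}\ \cup\ (?\neg\chi;\ s:=1),\\
\mathit{step}(x'=\theta\ \&\ \chi)\equiv{}& (?\neg\chi;\ s:=1)\\
&\cup\ \big(e:=q;\ D;\ \mathit{note}(\langle D^-\rangle(q\ge e\wedge P));\ e:=0\big)\\
&\cup\ \big(?(\forall e\,\langle D\rangle\,q\ge e);\ \mathit{note}(\langle D\rangle P);\ s:=2\big).
\end{aligned}
$$

For compound programs, let

$$
\begin{aligned}
\mathit{mon}(\alpha\cup\beta)&\equiv\mathit{mon}(\alpha)\cup\mathit{mon}(\beta),\\
\mathit{mon}(\alpha;\beta)&\equiv\mathit{mon}(\alpha);\mathit{mon}(\beta),\\
\mathit{mon}(\alpha^*)&\equiv\mathit{mon}(?\mathit{true});\mathit{mon}(\alpha)^*.
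\end{aligned}
$$

The monitor turns every trace of $\alpha$, whether it terminates or not, into a reachable state. To make this precise, fix reals $\bar a,\bar b$. Write $(v,t,m,k)$ for the state in which

$$l=\bar a,\quad u=\bar b,\quad e=0,\quad q=t,\quad h=m,\quad s=k,$$

and all other variables are as in $v$. For a trace $\sigma$, define the following.

- $k(\sigma)$ is 0, 1 or 2 according as $\sigma$ is terminating, an error trace or infinite.
- $w(\sigma)$ and $d(\sigma)$ are the state and time of the last position of $\sigma$. If $\sigma$ is infinite, we use the first position of its last piece instead.
- $H_t(\sigma)$ is 1 if $\eta$ holds at a position of $\sigma$ whose time $r$ satisfies $\bar a\le t+r\le\bar b$, and is 0 otherwise.

For $c=(v,t,m,0)$ with $m\in\{0,1\}$, and a trace $\sigma$ from $v$, put

$$c\cdot\sigma=\big(w(\sigma),\ t+d(\sigma),\ \max(m,H_t(\sigma)),\ k(\sigma)\big).$$

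**Lemma 3.4 (Correctness of monitoring).**

(a) From a state with $s\ne0$, the program $\mathit{mon}(\alpha)$ reaches exactly that state.

(b) From $c=(v,t,m,0)$ with $m\in\{0,1\}$, it reaches exactly the states $c\cdot\sigma$, where $\sigma$ ranges over the traces of $\alpha$ from $v$.

*Proof.* Part (a) holds for atomic programs by the test on $s$, and is preserved by choice, sequence and repetition.

We prove (b) by induction on $\alpha$. In each atomic case, the initial $\mathit{note}(P)$ accounts for the first position of the trace.

*Assignment.* The only other position is the updated state, also at time 0. The second $\mathit{note}(P)$ accounts for it.

*Test.* There is no other position. The status stays 0 if $v\vDash\chi$, and becomes 1 otherwise.

*Differential equation.* Since $\theta$ is polynomial, there is a unique maximal solution $f$ with $f(0)=v$. Let $J$ be the set of $r\ge0$ such that $f$ is defined and satisfies $\chi$ throughout $[0,r]$. Then $D$ reaches exactly the states given by $f(r)$ and $q=t+r$, for $r\in J$. The three branches of $\mathit{step}$ match the three kinds of trace.

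1. The error trace exists exactly when $v\nvDash\chi$. The first branch is enabled exactly then, and it sets $s=1$.

2. The terminating traces are $\sigma=f|_{[0,r]}$ for $r\in J$. The second branch sets $e=t$ and moves to $f(r)$ with $q=t+r$. By uniqueness, the states with $q\ge e$ that $D^-$ reaches from there are given by $f(p)$ and $q=t+p$, for $0\le p\le r$. The noted formula therefore holds exactly when $H_t(\sigma)=1$. After resetting $e$, the branch ends in $c\cdot\sigma$.

3. An infinite trace exists exactly when $J$ is unbounded, and it is then $\sigma=f|_{[0,\infty)}$. The test of the third branch says that $J$ is unbounded. In that case $\langle D\rangle P$ holds exactly when $H_t(\sigma)=1$. The branch ends in $c\cdot\sigma$, because $w(\sigma)=v$ and $d(\sigma)=0$.

*Choice.* Both sets in the claim are unions over the two alternatives.

*Sequence.* Consider $\alpha;\beta$. By induction, $\mathit{mon}(\alpha)$ reaches exactly the states $c\cdot\sigma$ for traces $\sigma$ of $\alpha$. If $\sigma$ does not terminate, then $s\ne0$ in $c\cdot\sigma$, and $\mathit{mon}(\beta)$ leaves this state unchanged by (a).

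If $\sigma$ terminates, then $\mathit{mon}(\beta)$ goes on to reach exactly the states $(c\cdot\sigma)\cdot\rho$, for traces $\rho$ of $\beta$ from $\mathsf{last}\,\sigma$. The traces $\sigma\circ\rho$ and $\rho$ have the same $w$ and $k$, and

$$d(\sigma\circ\rho)=|\sigma|+d(\rho),\qquad H_t(\sigma\circ\rho)=\max\big(H_t(\sigma),H_{t+|\sigma|}(\rho)\big).$$

Hence $(c\cdot\sigma)\cdot\rho=c\cdot(\sigma\circ\rho)$. These two cases give exactly the traces of $\alpha;\beta$.

*Repetition.* The program $\mathit{mon}(\alpha^*)$ reaches the states reached by the programs $\mathit{mon}(?\mathit{true};\alpha;\dots;\alpha)$ with $n\ge0$ copies of $\alpha$. Each of these satisfies (b), by the test case and $n$ applications of the sequence case. The traces of $?\mathit{true};\alpha;\dots;\alpha$ are those of $\alpha^n$, except that the first position is duplicated when $n\ge1$. This duplication does not change $c\cdot\sigma$. ∎

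## 4 Proof Calculus

### 4.1 Unsoundness of the Original Rules

Rule names in this subsection refer to Figure 2 of the extended report [1]. We use the rules only from premise to conclusion.

**Proposition 4.1.** The calculus printed in [1] derives a formula and its negation. Moreover, under Definition 3.2, each of its rules $([{}^*]\sqcap_t)$ and $(\mathrm{ind}\,\sqcup_t)$ has an instance with a valid premise and an invalid conclusion.

*Proof.* The rules $([?]\sqcup_t)$ and $(\langle?\rangle\sqcap_t)$ have the respective conclusions

$$[?\chi](\phi\sqcup\Diamond_{[a,b]}\psi)\qquad\text{and}\qquad\langle?\chi\rangle(\phi\sqcap\Box_{[a,b]}\psi).$$

Both premises contain the disjunct

$$(a>0\wedge b\ge a)\wedge(\neg\chi\vee(\chi\wedge\phi)),$$

which is true for $a=b=1$ and $\chi\equiv\mathit{false}$. For any $\psi$, we can thus derive

$$[?\mathit{false}](\mathit{false}\sqcup\Diamond_{[1,1]}\psi)\qquad\text{and}\qquad\langle?\mathit{false}\rangle(\mathit{true}\sqcap\Box_{[1,1]}\neg\psi).$$

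The normalization rules $([\,]\leadsto)$ and $(\langle\rangle\leadsto)$ then give

$$[?\mathit{false}]\Diamond_{[1,1]}\psi\qquad\text{and}\qquad\langle?\mathit{false}\rangle\Box_{[1,1]}\neg\psi.$$

By the abbreviations of Section 3.2, the second formula is the negation of the first.

Next, $([{}^*]\sqcap_t)$ infers $[\alpha^*](\phi\sqcap\Box_{[a,b]}\psi)$ from

$$\phi\wedge(\neg(a=0\wedge b=0)\vee\psi)\wedge[\mathit{timed}(\alpha^*,q)][\alpha](\phi\sqcap\Box_{[\max(0,a-q),\,b-q]}\psi),$$

where $\mathit{timed}(\alpha^*,q)$ runs $\alpha^*$ and stores its duration in $q$. Take $\alpha\equiv\mathsf{ctrl}$, $\phi\equiv\mathit{true}$, $\psi\equiv(x=1)$ and $[a,b]=[0,1]$. The conclusion is invalid by Section 2.

For the premise, consider a state reached by $\mathit{timed}(\alpha^*,q)$. If $x=1$ there, then $\psi$ holds along every trace of $\alpha$. Otherwise no iteration has occurred, so $q=0$, and every trace of $\alpha$ has length $0<b-q$. The premise is therefore valid.

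Finally, $(\mathrm{ind}\,\sqcup_t)$ passes from $\phi\to[\alpha](\phi\sqcup\Diamond_{[a,b]}\psi)$ to the same formula for $\alpha^*$, universally quantified over the variables that $\alpha$ can change. Take $\phi\equiv\mathit{true}$, $\psi\equiv\mathit{false}$, $a=b=1$ and

$$\alpha\equiv{?\mathit{false}}\cup\{x'=1\ \&\ x\le0\}.$$

All non-terminating traces of $\alpha$ have length 0, so the premise is valid. From $x=-1$, however, $\alpha^*$ can evolve for one time unit and then fail the test. This error trace satisfies $L$ but neither $E$ nor $H$, so the conclusion is invalid. ∎

The first contradiction is syntactic, so no other reading of the temporal operators removes it. The other two examples show that correcting the test rules would not be enough.

### 4.2 The Replacement Calculus

#### 4.2.1 Non-Temporal Rules

We inherit the dL calculus [12, 13] for plain formulas. For arbitrary state formulas, we use propositional reasoning and the following standard principles of dynamic logic. The axioms are

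$$[?\chi]F\leftrightarrow(\chi\to F),\qquad[\alpha\cup\beta]F\leftrightarrow[\alpha]F\wedge[\beta]F,\qquad[\alpha;\beta]F\leftrightarrow[\alpha][\beta]F.$$

The rules are

$$\frac{F\to G}{\forall x\,F\to\forall x\,G}\ (\mathrm M)\qquad\frac{F\to G}{[\alpha]F\to[\alpha]G}\ (\mathrm M)\qquad\frac{F\to[\alpha]F}{F\to[\alpha^*]F}\ (\mathrm{ind})$$

$$\frac{n>0\wedge V(n)\to\langle\alpha\rangle V(n-1)}{\exists n\,V(n)\to\langle\alpha^*\rangle\exists n\,(n\le0\wedge V(n))}\ (\mathrm{con}).$$

In (con), the variable $n$ does not occur in $\alpha$ and is not bound in $V$.

#### 4.2.2 The Temporal Axiom

Let $\Phi,\eta,C$ be a row of Definition 3.2, and choose the six monitoring variables fresh for $\Phi$. Obtain a state formula $\widehat C$ from $C$ by the substitutions

$$T\mapsto(s=0),\qquad E\mapsto(s=0\wedge\phi),\qquad L\mapsto(s=2\vee q\ge u),\qquad H\mapsto(h=1).$$

The only temporal axiom schema is

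$$\Phi\ \leftrightarrow\ \forall l,u,q,e,h,s\,\Big(l=a\wedge u=b\wedge q=e=h=s=0\ \to\ [\mathit{mon}(\alpha)]\,\widehat C\Big).\tag{mon}$$

Since $\mathit{mon}$ preserves the structure of a program, the non-temporal rules for choice, sequence and repetition also serve to decompose temporal properties.

#### 4.2.3 Running Example

For $[\mathsf{ctrl}^*]\Box_{[0,1]}(x=1)$, the watched formula is $x\ne1$, and $\widehat C$ is $(s=2\vee q\ge u)\to h\ne1$.

From $x=0$, the first $\mathit{note}(P)$ sets $h=1$. Engaging and then driving for one time unit reaches $q=u=1$, where $\widehat C$ fails, as it should.

From $x=1$, the formula $x=1\wedge h=0$ is preserved by $\mathit{mon}(?\mathit{true})$ and by $\mathit{mon}(\mathsf{ctrl})$, and it implies $\widehat C$. Using it as the invariant in (ind) yields $x=1\to[\mathsf{ctrl}^*]\Box_{[0,1]}(x=1)$.

### 4.3 Soundness and Completeness

The first-order logic of differential equations (FOD) is real arithmetic extended by modalities $[x'=\theta]F$. We use two results of Platzer about plain formulas.

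**Fact A** ([12]; see also [13]). The dL calculus is sound, and it derives every valid plain formula from valid FOD formulas.

**Fact B** ([12, proof of Theorem 2, and Lemma 4]). The set $\mathbb N$ is definable in FOD. Finite sequences of reals can be coded by single reals so that the relation "$Z$ codes a sequence of length $n$ whose $j$-th entry is $z$" is definable in FOD.

The source also inherits Fact A. Fact B is needed only for completeness with repetition. We write $\vdash F$ if the calculus of Section 4.2 derives $F$ from valid FOD formulas.

**Theorem 4.2 (Soundness).** For every state formula $F$, if $\vdash F$ then $F$ is valid.

*Proof.* The dL calculus is sound by Fact A. The other principles in Section 4.2.1 involve only the reachability relation. The three axioms restate its definition, and (M) is monotonicity. Rule (ind) follows by induction on the number of iterations. For (con), each iteration lowers a witness for $V$ by 1, so the witness is at most 0 after finitely many iterations.

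It remains to check (mon) in a state $v$. Let $\bar a,\bar b$ be the values of the bounds in $v$. The quantifiers and the antecedent select the single state $c=(v,0,0,0)$. By Lemma 3.4, the right side of (mon) says that $\widehat C$ holds in $c\cdot\sigma$ for every trace $\sigma$ of $\alpha$ from $v$. In the state $c\cdot\sigma$:

- $s=0$ holds exactly when $T$ does, by the definition of $k(\sigma)$.
- $s=0\wedge\phi$ holds exactly when $E$ does, since $w(\sigma)=\mathsf{last}\,\sigma$ for terminating $\sigma$.
- $s=2\vee q\ge u$ holds exactly when $L$ does, since $d(\sigma)=|\sigma|$ unless $\sigma$ is infinite.
- $h=1$ holds exactly when $H$ does, by the definition of $H_0(\sigma)$.

Thus $c\cdot\sigma\vDash\widehat C$ if and only if $\sigma$ satisfies $C$. The right side of (mon) is therefore equivalent to $\Phi$. ∎

For completeness, call a formula $F$ *reducible* if $\vdash F\leftrightarrow G$ for some plain $G$. By propositional reasoning and (M), reducible formulas are closed under connectives and quantifiers.

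Every valid reducible formula is derivable. Indeed, its plain equivalent is valid by Theorem 4.2, and hence derivable by Fact A. It therefore suffices to show that all formulas are reducible. The next lemma removes the non-first-order tests that (mon) introduces.

**Lemma 4.3 (Elimination of tests).** If $F$ and all formulas tested in $\alpha$ are reducible, then $[\alpha]F$ and $\langle\alpha\rangle F$ are reducible.

*Proof.* We use induction on $\alpha$, for all $F$ at once. By duality it suffices to treat $[\alpha]F$, and by (M) we may assume that $F$ is plain. For an assignment or a differential equation, $[\alpha]F$ is then plain. For a test, choice or sequence, apply the corresponding axiom and the induction hypothesis. This finishes the proof for programs without repetition.

For $[\alpha^*]F$, we follow Harel's argument [6]. Let $\vec x$ list the variables of $\alpha$ and $F$, and let $\vec y$ be fresh. By induction and soundness, $\langle\alpha\rangle(\vec x=\vec y)$ is equivalent to a plain formula $R(\vec x,\vec y)$.

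By Fact B, using one code for each coordinate, there is a plain formula $V(n)$, with $n$ fresh, that expresses the following:

> $n\in\mathbb N$, and there are tuples $\vec z_0,\dots,\vec z_n$ such that $\vec z_0=\vec x$, $R(\vec z_i,\vec z_{i+1})$ holds for all $i<n$, and $\neg F(\vec z_n)$ holds.

Here $F(\vec z)$ abbreviates $\forall\vec x\,(\vec x=\vec z\to F)$, and similarly for $R$. So $V(n)$ says that exactly $n$ iterations of $\alpha$ can reach a state violating $F$.

Put $W\equiv\exists n\,V(n)$ and $U\equiv\exists n\,(n\le0\wedge V(n))$. The following four formulas are valid:

$$\neg W\to[\alpha]\neg W,\qquad\neg W\to F,\qquad n>0\wedge V(n)\to\langle\alpha\rangle V(n-1),\qquad F\to\neg U.$$

They are reducible by the induction hypothesis, and hence derivable. The first two give $\vdash\neg W\to[\alpha^*]F$ by (ind) and (M). The third gives $\vdash W\to\neg[\alpha^*]\neg U$ by (con). The fourth gives $\vdash[\alpha^*]F\to[\alpha^*]\neg U$ by (M). Together, these yield $\vdash[\alpha^*]F\leftrightarrow\neg W$, and $\neg W$ is plain. ∎

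**Theorem 4.4 (Relative completeness).** Every valid state formula is derivable in the calculus of Section 4.2 from valid FOD formulas. Its programs may contain repetition.

*Proof.* We show by structural induction that every state formula is reducible, counting the formulas tested in a program as subformulas. Comparisons are plain, and connectives and quantifiers preserve reducibility. Lemma 4.3 handles $[\alpha]F$ when $F$ is a state formula.

Every remaining formula is, up to negation, a formula $\Phi$ of Definition 3.2. By induction, $\eta$, the tests of $\alpha$, and $\phi$ (if present) are reducible. Each test of $\mathit{mon}(\alpha)$ is built from these and from first-order formulas, using connectives, quantifiers and the modalities $\langle D\rangle$ and $\langle D^-\rangle$. These tests are therefore reducible, and so is $\widehat C$. By Lemma 4.3, the right side of (mon) is reducible. Hence $\Phi$ is reducible. ∎

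In particular, every valid formula obtainable with the original rules remains provable, relative to FOD, in the replacement calculus.

## 5 Future Work

Two questions are left open here.

- *Nested temporal operators.* STdL excludes formulas such as $\Box_{[a,b]}\Diamond_{[c,d]}\psi$, and our monitor does not handle them. They would require more memory than one flag.
- *Implementation.* The axiom (mon) could serve as a preprocessing step for a dL prover that supports modal formulas in tests. We have not implemented it or measured the resulting proof effort.

## 6 Related Work

The closest work is that of Ahmad and Jeannin [1]. The logic, its semantics and the idea of adding a clock to every differential equation are theirs. They build on the trace modalities of Beckert and Schlager [4], on Platzer's differential temporal dynamic logic [11], and on Jeannin and Platzer's dTL² [8]. The last of these supplies the trace model and the operators $\sqcap$ and $\sqcup$, and also expresses temporal properties of a single differential equation through dL modalities. Proposition 4.1 concerns only the rules printed in [1].

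Reducing a temporal property to a state property by adding an observer is a classical method, found in Alpern and Schneider [3] and in Halbwachs, Lagnier and Raymond [5]. Abadi and Lamport [2] treat real time through explicit time variables. Kenwright et al. [9] use synchronous observers for a discrete-time version of signal temporal logic. Our contribution is an observer that captures the semantics of STdL exactly, together with the resulting short proofs.

Following a flow backwards to inspect its intermediate states is Platzer's "there and back again" technique for evolution domains [12, 13]. The repetition case of Lemma 4.3 is Harel's argument [6], combined with Platzer's coding of real sequences. Relative completeness for dL with arbitrary tests is also treated in [14]. We included the lemma so that only the results for plain dL have to be cited.

Zhang [15] also postpones the evaluation of a trace property until the program has been executed. That work stores traces in labels and gives complete cyclic calculi for process logic over discrete programs, without differential equations or real-time intervals. Imada et al. [7] give a sound logic for continuous-time temporal properties in a different program model, based on infinitesimal time steps.

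## 7 Conclusion

The calculus printed for STdL is inconsistent, but the logic has a simple sound calculus once arbitrary state formulas are allowed in tests. Each temporal modality depends on four facts about a trace, and a monitored program computes all four. One induction verifies the monitor, and one axiom connects it to the logic. This gives soundness, and completeness relative to FOD for all hybrid programs.
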